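# A note on the sample complexity of arbitrage-free scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many scenarios a $T$-stage Monte Carlo tree needs in order to be free of arbitrage, when returns follow a linear Gaussian model with summable coefficients. Under independent conditional sampling, any predictability of the returns makes this number *doubly exponential* in $T$, and we find the exact rate. Under identical conditional sampling, an $\ell_1$ norm of the coefficients separates growth $T^{(\gamma+o(1))T}$ from doubly exponential growth, and we find both rates away from the threshold. The same estimates give the sample complexity of the Sample Average Approximation method for a convex portfolio problem with unrestricted positions. If each node is instead sampled until its arbitrage disappears, an $H_\infty$ norm separates exponential from doubly exponential growth. For a stochastic volatility model, all three schemes need a tower of exponentials.

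**Keywords** Stochastic programming · Monte Carlo sampling · Scenario trees · Arbitrage · Complexity

## 1 Introduction

Consider an investor who trades $n$ assets over $T$ stages and solves

$$\min_{x_1}\Big\{f(x_1):=\mathbb E\Big[-U(\langle x_1,r_2\rangle)+\inf_{x_2}\mathbb E_{|\xi_{[2]}}\Big[\cdots+\inf_{x_{T-1}}\mathbb E_{|\xi_{[T-1]}}\big[-U(\langle x_{T-1},r_T\rangle)\big]\Big]\Big]\Big\}.\tag{1}$$

The positions $x_t\in\mathbb R^n$ are unrestricted. The utility of each period's gain is $U(w)=w$ for $w\le0$ and $U(w)=\log(1+w)$ for $w\ge0$. The excess returns are

$$r_t=m_t+A_0\xi_t,\qquad m_t=\mu+\sum_{j=1}^{t-2}A_j\xi_{t-j},\tag{2}$$

where $\xi_2,\xi_3,\dots$ are independent $N(0,I_d)$ vectors and $\xi_{[t]}:=(\xi_2,\dots,\xi_t)$. We assume that $\bar a:=\sum_{j\ge1}\|A_j\|<\infty$ and that $A_0A_0^\top=I_n$. The latter is a normalization when no asset is redundant. The model covers stable Gaussian vector autoregressions started at their mean. We call the returns *predictable* if $\bar a>0$.

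The Sample Average Approximation (SAA) method replaces the process $(\xi_t)$ by a sampled scenario tree. Under compactness and other regularity conditions, Shapiro [14] bounded the number of scenarios it needs. At fixed accuracy, the version of this bound in Reaiche [12] grows like $T^{(2+o(1))T}$. Reaiche also constructed convex problems that require $T^{(1+o(1))T}$ scenarios. For recent estimates on related nested problems, see [13].

Financial models have a second source of lower bounds, because discretization can create arbitrage [11]. Excluding it requires at least $n$ successors per node, hence $n^{T-1}$ scenarios [6]. In [12, Section 4] the two bounds are compared, and the no-arbitrage bound is found to grow much more slowly.

We show that for sampled trees the no-arbitrage bound can be raised far beyond both estimates of [12], and we determine how far. As an illustration, take one asset with $r_t=\phi r_{t-1}+\xi_t$ and $r_1=0$. The table gives the order of the *logarithm* of the number of scenarios needed under each scheme of section 2.

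| Sampling | $\phi=0$ | $0<\phi<\frac12$ | $\frac12<\phi\le\frac1{\sqrt2}$ | $\frac1{\sqrt2}<\phi<1$ |
|---|---|---|---|---|
| identical | $T\log\log T$ | $T\log T$ | $(4\phi^2)^T$ | $(4\phi^2)^T$ |
| independent | $T\log T$ | $(1-\phi^2)^{-T}$ | $(1-\phi^2)^{-T}$ | $(4\phi^2)^T$ |
| sequential | $T$ | $T$ | $(4\phi^2)^{T+o(T)}$ | $(4\phi^2)^{T+o(T)}$ |

The cause is a feedback between stages. A large sample contains extreme draws, these produce nodes with extreme conditional means, and such nodes need a still larger sample at the next stage. The first two rows also give the sample complexity of SAA for (1). This does not contradict [12, 14], since our feasible sets are not compact.

The corresponding question for a single node is well understood. It asks whether a random convex hull contains a given point; see Wendel [15], Kabluchko and Zaporozhets [10], and Hayakawa, Lyons and Oberhauser [9]. Geyer, Hanke and Weissensteiner [7] give deterministic no-arbitrage bounds on expected returns, and Berkelaar, Hoek and Lucas [2] study arbitrage in trees sampled from a time series model. We know of no earlier determination of the growth in $T$.

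Our proofs borrow from branching processes. The constraints in (4) below are those of Derrida's generalized random energy model [4]. Combining a weak second moment estimate with concentration is a device of Frieze [5]. Continuous-time relatives of our sequential tree are studied in [8] and [1], and the latter proves doubly exponential population growth.

Section 2 contains the definitions. Section 3 treats the three schemes. Section 4 computes the rates in an example and deals with unpredictable returns and stochastic volatility. Section 5 discusses the scope of the results, and the appendix proves four lemmas.

## 2 Definition of the sample complexity and its growth rates

A node is *arbitrage-free* if the origin is interior to the convex hull of the returns at its successors. This requires at least $n+1$ successors. Almost surely, any $n$ or fewer of these returns are linearly independent, so the origin is not on the boundary of the hull. Thus any other non-terminal node admits a portfolio with a positive gain at every successor. A tree is arbitrage-free if all its non-terminal nodes are.

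We consider three ways of sampling the vectors $\xi_t$.

- *Identical conditional sampling.* One sample of deterministic size $N_t$ is drawn for stage $t$ and used at every node of stage $t-1$. This is the scheme of [12].
- *Independent conditional sampling.* Every node of stage $t-1$ receives its own sample of deterministic size $N_t$.
- *Sequential sampling.* Every node has its own infinite sequence of independent draws. It keeps the first $\tau$ of them, where $\tau$ is the least number that makes it arbitrage-free.

The sequential tree is contained in every arbitrage-free tree that keeps an initial segment of each sequence. Lower bounds for it therefore apply to every rule for choosing the lengths of these segments, even one that looks ahead.

**Definition 1** For $\alpha\in(0,1)$, let $N^{\rm id}(T,\alpha)$ and $N^{\rm ind}(T,\alpha)$ be the least values of $\prod_{t=2}^TN_t$ for which the respective tree is arbitrage-free with probability at least $1-\alpha$. Let $N^{\rm seq}(T)$ be the random number of scenarios of the sequential tree.

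For deterministic sample sizes we write

$$u_t:=\sqrt{2\log N_t},\qquad K_t:=\prod_{s=2}^tN_s,\qquad V_t:=2\log K_t=\sum_{s=2}^tu_s^2.$$

The letters $c,C$ denote positive constants. They may depend on the model, on $\alpha$ and on auxiliary parameters already fixed, but never on $t$, $T$ or the sample sizes. The symbol $\asymp$ means equality up to such factors for large $T$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi:=1-\Phi$.

Let $S^\epsilon$ and $\hat S^\delta$ be the sets of first-stage $\epsilon$-optimal solutions of (1) and $\delta$-optimal solutions of its SAA problem, where $0\le\delta<\epsilon$. Following [12], we say that SAA *succeeds* if $\emptyset\ne\hat S^\delta\subseteq S^\epsilon$.

**Proposition 1** *Problem (1) has a finite value and an optimal first-stage solution. Under identical or independent sampling, SAA almost surely fails when the tree is not arbitrage-free. Conversely, there is $N_0$, independent of $T$, such that SAA succeeds with probability at least $1-\alpha$ whenever $N_2\ge N_0$ and the tree is arbitrage-free with probability at least $1-\alpha/2$.*

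*Proof* The problem separates over nodes. Put $b=\|m\|+1$. Since $U(w)=\log(1+w^+)-w^-$, Jensen's inequality gives

$$\mathbb E\,U(\langle x,m+A_0\xi\rangle)\le\log(1+b\|x\|)-\bar\Phi(b)\|x\|\le\log\frac b{\bar\Phi(b)}\le C(1+\|m\|^2).\tag{3}$$

Hence $f$ is a finite constant plus the convex coercive function $f_1(x):=-\mathbb E\,U(\langle x,r_2\rangle)$. In particular, $f$ has a minimizer and $S^\epsilon$ is bounded.

Arbitrage at a node other than the root makes the SAA objective identically $-\infty$. Arbitrage only at the root leaves it finite but unbounded below. So $\hat S^\delta$ is $\mathbb R^n$ or empty, and SAA fails.

On an arbitrage-free tree every node problem is coercive. The SAA objective is then a finite constant plus the sample average $\hat f_1$ of $f_1$. By the law of large numbers and convexity, $\hat f_1\to f_1$ locally uniformly as $N_2\to\infty$, almost surely. By convexity and coercivity, its $\delta$-minimizers eventually form a nonempty subset of $S^\epsilon$. □

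All our upper bound constructions allow $N_2\ge N_0$. **Thus every estimate below for $N^{\rm id}$ or $N^{\rm ind}$ also holds for the least number of scenarios with which SAA succeeds on (1) with probability $1-\alpha$**, with constants that may depend on $\epsilon$ and $\delta$. The definition in [12] also demands success for all larger sample sizes, so our lower bounds apply to it as well.

We now define the growth rates. For a unit vector $v\in\mathbb R^n$ put $a_j(v):=\|A_j^\top v\|$, and let $A(\zeta):=\sum_{j\ge1}A_j\zeta^j$ for complex $|\zeta|\le1$. For $x\ge1$ and $y\ge0$, set

$$\Gamma(x):=\max\Big\{\Big\|\sum_{j\ge1}A_jz_j\Big\|^2:\ \sum_{j\ge k}\|z_j\|^2\le x^{1-k}\text{ for all }k\ge1\Big\},\tag{4}$$

$$\kappa(x):=\max_{\|v\|=1}\sum_{j\ge1}a_j(v)x^{-j},\qquad H(x):=\max_{|\zeta|=1/x}\|A(\zeta)\|,$$

$$G(y):=\max\Big\{\sum_{j\ge1}a_j(v)\sqrt{1+b_j}:\ \|v\|=1,\ b_j\ge0,\ \sum_jb_j\le y\Big\}.$$

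The maxima are attained, because the feasible sets are compact in the product topology and $\bar a<\infty$. All four functions are continuous. For $\Gamma$, this is seen by multiplying $z_j$ by $(x/x')^{(j-1)/2}$, which maps the feasible set for $x$ into that for $x'>x$.

Suppose the returns are predictable. Then $\Gamma$ is positive and nonincreasing, and $G$ increases strictly from $\kappa(1)$ to infinity. The functions $\kappa$ and $H$ decrease strictly to zero; for $H$, apply the maximum principle to $A(\zeta)/\zeta$. So the following numbers are uniquely defined:

- $\lambda>1$, by $\lambda=1+\Gamma(\lambda)$;
- $\rho>1$, by $\kappa(\rho)=1$, when $\kappa(1)>1$;
- $\gamma>0$, by $G(1/\gamma)=1$, when $\kappa(1)<1$;
- $\rho_H>1$, by $H(\rho_H)=1$, when $H(1)>1$.

## 3 The main results

### 3.1 Independent conditional sampling

Let the returns be predictable. We show that $\log N^{\rm ind}\asymp\lambda^T$.

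*Lower bound.* Take any sample sizes for which the tree is arbitrage-free with probability at least $1-\alpha$. Then $N_t\ge2$ for all $t$. Given the first $t-1$ stages, the nodes of stage $t-1$ admit arbitrage independently, each with probability at least $2^{-N_t}$ by Lemma 2(i). Hence $K_{t-1}2^{-N_t}\le C$. Since $K_{t-1}\ge2^{t-2}$, we get $N_t\ge t-C$, and so $V_t\ge ct\log t$.

Fix $j\ge1$ with $A_j\neq0$. Apply Lemma 3(i) with only $z_j$ nonzero, of norm $\sqrt{V_{t-j}}$. For $t\ge C$ it gives

$$u_t\ge\|A_j\|\sqrt{V_{t-j}}-C\sqrt t\ge\tfrac12\|A_j\|\sqrt{V_{t-j}}.$$

Thus $V_t\ge(1+\|A_j\|^2/4)V_{t-j}$. So $V_t$ grows at least geometrically, and

$$\sum_{t=2}^T\sqrt{t/V_t}\le C.\tag{5}$$

We now sharpen the rate. Let $\theta_t$ be the minimum of $1$ and the numbers $V_s\lambda^{-s}$, $2\le s\le t$. Let $(z_j^*)$ attain $\Gamma(\lambda)=\lambda-1$, and for $t\ge3$ put $z_j:=(\theta_{t-1}\lambda^{t-1})^{1/2}z_j^*$. Then

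$$\sum_{j\ge k}\|z_j\|^2\le\theta_{t-1}\lambda^{t-k}\le V_{t-k}\qquad(1\le k\le t-2).$$

The terms with $j\ge t-1$ contribute at most $\bar a\sqrt\lambda$ to $\|\sum_jA_jz_j\|$. Lemma 3(i) therefore yields

$$u_t\ge\big((\lambda-1)\theta_{t-1}\lambda^{t-1}\big)^{1/2}-C\sqrt t.$$

Since $V_t=V_{t-1}+u_t^2$ and $V_{t-1}\ge\theta_{t-1}\lambda^{t-1}$, it follows that $\sqrt{V_t}\ge(\theta_{t-1}\lambda^t)^{1/2}-C\sqrt t$. Consequently,

$$\theta_t\ge\theta_{t-1}\big(1+C\sqrt{t/V_t}\big)^{-2}.$$

As $\theta_2\ge c$, (5) gives $\theta_T\ge c$. That is, $\log K_T\ge c\lambda^T$.

*Upper bound.* Let $B\ge\|\mu\|+6+\sqrt d$, and consider the bounded increasing sequence

$$\beta_t:=2B\sum_{s=1}^t\sqrt s\,\lambda^{-s/2}.\tag{6}$$

Let $N_t$ be the least integer for which

$$u_t\ge\sqrt{\lambda-1}\,\beta_{t-1}\lambda^{(t-1)/2}+\|\mu\|+5.$$

Rounding adds at most $1$ to $u_t$. So Minkowski's inequality gives $\sqrt{V_t}\le\beta_{t-1}\lambda^{t/2}+(\|\mu\|+6)\sqrt t$. By Lemma 1(ii), except with probability $e^{-B^2t/2}$, all nodes of stage $t$ satisfy

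$$\|\xi_{[t]}\|\le\sqrt{dt}+\sqrt{V_t}+B\sqrt t\le\beta_t\lambda^{t/2}.$$

Suppose this holds at every stage. Every node of stage $t-1$ then satisfies $\sum_{j=k}^{t-2}\|\xi_{t-j}\|^2\le\beta_{t-1}^2\lambda^{t-1}\lambda^{1-k}$ for all $k$. By (4), its conditional mean has $\|m_t\|\le u_t-5$.

We also have $V_{t-1}\le u_t^2/(\lambda-1)$. Applying Lemma 2(ii) at every node, we bound the probability of arbitrage by

$$\sum_{t\ge2}\Big[e^{-B^2t/2}+C\exp\Big(\frac{u_t^2}{2(\lambda-1)}-ce^{u_t}\Big)\Big].$$

Here $u_t\ge cB\lambda^{t/2}$, and the constants do not depend on $B$. The sum is therefore less than $\alpha$ for large $B$, while $V_T=O(\lambda^T)$. We have proved the following.

**Proposition 2** *If the returns (2) are predictable, then for every $\alpha\in(0,1)$,*

$$\log N^{\rm ind}(T,\alpha)\asymp\lambda^T,\qquad\text{where }\lambda=1+\Gamma(\lambda)>1.$$

### 3.2 Identical conditional sampling

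The returns are again predictable. Now the growth depends on the size of $\kappa(1)$.

*Lower bound when $\kappa(1)>1$.* Suppose the tree is arbitrage-free with probability at least $1-\alpha$. Applying Lemma 2(i) successively along one path gives $\prod_t(1-2^{-N_t})\ge1-\alpha$, so $\sum_t2^{-N_t}\le C$.

Choose $v$ attaining $\kappa(\rho)=1$ and write $a_j=a_j(v)$. Lemma 3(ii) gives a constant $C_0>0$ with

$$u_t\ge\sum_{j=1}^{t-2}a_ju_{t-j}-C_0.\tag{7}$$

Fix $\nu\in(1,\rho)$. Choose $J$ and $\eta>0$ with $\sum_{j\le J}a_j\nu^{-j}\ge1+\eta$, and put $D:=C_0/\eta$. Only a bounded number of stages have $u_t<D$. So for large $T$ there are $J$ consecutive stages with $u_t\ge D$, ending at some $t_0\le C$. Induction in (7) gives $u_t\ge D\nu^{t-t_0}$ for $t\ge t_0$. Hence $\sum_t1/u_t\le C$.

Let $\theta_t$ now be the minimum of $1$ and the numbers $u_s\rho^{-s}$, $2\le s\le t$. By (7), $u_t\ge\theta_{t-1}\rho^t-\bar a\rho-C_0$. Thus $\theta_t\ge\theta_{t-1}/(1+C/u_t)$, and $\theta_T\ge c$. We conclude that $\log K_T\ge u_T^2/2\ge c\rho^{2T}$.

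*Upper bound when $\kappa(1)>1$.* Define $\beta_t$ by (6) with $\rho^2$ in place of $\lambda$. Let $N_t$ be the least integer with $u_t\ge\beta_{t-1}\rho^t+\|\mu\|+5$. Except with probability $e^{-B^2t/2}$, all draws of stage $t$ have norm at most $\sqrt d+u_t+B\sqrt t\le\beta_t\rho^t$.

If this holds at every stage, then $\|m_t-\mu\|\le\beta_{t-1}\rho^t\kappa(\rho)$, so $\|m_t\|\le u_t-5$ at every node. Lemma 2(ii), used once per stage, shows that arbitrage has probability less than $\alpha$ for large $B$. These sizes satisfy $V_T=O(\rho^{2T})$.

*Upper bound when $\kappa(1)<1$.* Let $\gamma'>\gamma$ and $N_t=\lceil T^{\gamma'}\rceil$, and write $u$ for the common value of $u_t$. Choose $y\in(1/\gamma',1/\gamma)$, so that $G(y)<1$. Then choose $J$ with

$$q:=G(y)+\sqrt{1+y}\sum_{j>J}\|A_j\|<1.$$

By Lemma 1(ii), the draws of stage $s$ have norm at most $\sqrt d+\sqrt{u^2+2W_s}$, where the $W_s\ge0$ are independent and $\mathbb P(W_s>w)\le e^{-w}$. A sum of $J$ of these variables exceeds $y\gamma'\log T$ with probability at most $C(\log T)^{J-1}T^{-y\gamma'}=o(1/T)$.

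So, with probability tending to one, any $J$ consecutive numbers $2W_s/u^2$ have sum at most $y$. The definition of $G$ then gives $\|m_t\|\le qu+C\le u-5$ at every node. Since $T\exp(-ce^u)\to0$, Lemma 2(ii) shows that the tree is arbitrage-free with probability tending to one.

*Lower bound when $\kappa(1)<1$.* Let $0<\gamma'<\gamma$, and take arbitrary sample sizes with $\log K_T\le\gamma'T\log T$. We show that the probability of arbitrage tends to one.

Choose $y\in(1/\gamma,1/\gamma')$ and write $G(y)=1+4\eta$, with $\eta>0$. Let $v$ and $(b_j)$ attain $G(y)$. Write $A_j^\top v=a_je_j$, where $a_j=a_j(v)$ and $\|e_j\|=1$. Fix $J$ such that

$$\sum_{j\le J}a_j\sqrt{1+b_j}\ge1+3\eta,\qquad 2\sum_{j>J}\|A_j\|\le\frac\eta2\sqrt{2\gamma'}.$$

Put $\ell:=\sqrt{2\gamma'\log T}$ and $w_t:=u_t/\ell$. Then $\sum_tw_t^2\le T$, and so $\bar w:=\sum_tw_t\le T$. For $J+2\le t\le T$ define

$$\Delta_t:=\sum_{j\le J}a_j\sqrt{w_{t-j}^2+b_j}-w_t.$$

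From $\sqrt{w^2+b}\ge(w+b)/\sqrt{1+b}$ and $w_t\le\sqrt T$ we obtain

$$\sum_t\Delta_t\ge\sum_{j\le J}a_j\frac{\bar w+b_jT}{\sqrt{1+b_j}}-\bar w-C\sqrt T\ge3\eta T-C\sqrt T.$$

In the last step we replaced $\bar w$ by $T$. This is allowed because the coefficient of $\bar w$ is at most $\kappa(1)-1<0$.

Since $\sum_t\Delta_t^2\le CT$, the Cauchy–Schwarz inequality shows that $\Delta_t\ge\eta$ for at least $cT$ stages. After decreasing $c$, we may keep $cT$ of them with mutual distances greater than $J$. For each such $t$, let $E_t$ be the event that

- for every $j\le J$, some draw of stage $t-j$ has $\langle e_j,\xi\rangle\ge(u_{t-j}^2+b_j\ell^2)^{1/2}-1$, and
- every draw of stage $t$ has $\langle v,A_0\xi\rangle\ge-u_t$.

By Lemma 1(i),

$$\mathbb P(E_t)\ge\frac12\prod_{j\le J}\frac{T^{-\gamma'b_j}}{10}\ge cT^{-\gamma'y}.$$

These events are independent and $\gamma'y<1$, so one of them occurs with probability tending to one. Also with probability tending to one, the first draw of every stage has norm at most $2\sqrt{\log T}$.

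Suppose both happen, and let $E_t$ occur. Consider the node that uses the draws supplied by $E_t$ at stages $t-J,\dots,t-1$, and first draws before that. For large $T$, all its successors satisfy

$$\langle v,r_t\rangle\ge\ell\Delta_t-\tfrac12\eta\ell-\bar a-\|\mu\|>0.$$

This is an arbitrage. The four estimates together give the following.

**Proposition 3** *Let the returns (2) be predictable and let $\alpha\in(0,1)$.*

*(a) If $\kappa(1)>1$, then $\log N^{\rm id}(T,\alpha)\asymp\rho^{2T}$.*

*(b) If $\kappa(1)<1$, then $N^{\rm id}(T,\alpha)=T^{(\gamma+o(1))T}$.*

### 3.3 Sequential sampling

One may hope to avoid this growth by sampling heavily only where it is needed. We show that this works when $H(1)<1$ and fails when $H(1)>1$.

*Upper bounds.* Let $h(m)$ be the mean of $\tau$ at a node with conditional mean $m$. By Lemma 2(ii), a block of $\lceil\exp((\|m\|+C)^2/2)\rceil$ draws removes the arbitrage with probability at least $1/2$. So, for any fixed $\eta\in(0,1)$,

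$$h(m)\le C\exp\big((1+\eta)\|m-\mu\|^2/2\big).$$

The event $\{\tau\ge i\}$ is independent of the $i$th draw $\xi^i$. Hence $\mathbb E\sum_{i\le\tau}F(\xi^i)=h(m)\,\mathbb EF(\xi)$ for every $F\ge0$. Put $X_t:=\sum_{s=2}^t\|\xi_s\|^2$ and $Y_t:=\sum_{s=2}^t\|m_s-\mu\|^2$. Iterating the identity gives

$$\mathbb E\sum_{\text{nodes of stage }t}F(\xi_{[t]})\le C^t\,\mathbb E\big[F(\xi_{[t]})\,e^{(1+\eta)Y_t/2}\big],\tag{8}$$

where the right side refers to the original Gaussian process. Moreover, Parseval's identity shows that along any path and for any $x\ge1$,

$$\sum_{s=2}^tx^{-2s}\|m_s-\mu\|^2\le H(x)^2\sum_{s=2}^tx^{-2s}\|\xi_s\|^2.\tag{9}$$

If $H(1)<1$, choose $\eta$ with $(1+\eta)H(1)^2<1$. Since $X_T$ is chi-squared, (8) with $F=1$ and (9) with $x=1$ give $\mathbb EN^{\rm seq}(T)\le C^T$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\log N^{\rm seq}(T)\le CT$ for large $T$. In the other direction, $N^{\rm seq}(T)\ge(n+1)^{T-1}$.

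If $H(1)>1$, fix $x>\rho_H$. Choose $\eta$ so that $\omega:=(1+\eta)/(1-\eta)$ satisfies $\omega H(x)^2<1$. By (8), the expected number of stage-$t$ nodes with $X_t-\omega Y_t>Bt$ is at most

$$C^te^{-(1-\eta)Bt/2}\,\mathbb Ee^{(1-\eta)X_t/2}\le\big(C\eta^{-d/2}e^{-(1-\eta)B/2}\big)^t.$$

So, with probability tending to one as $B\to\infty$, there is no such node at any stage. Fix $B$. On this event, summation by parts gives

$$\sum_{s=2}^Tx^{-2s}\big(\|\xi_s\|^2-\omega\|m_s-\mu\|^2\big)\le C$$

along every path. Together with (9), this implies $Y_T\le Cx^{2T}$. By (8), the expected number of scenarios with this last property is at most $\exp(Cx^{2T})$. Apply Markov's inequality and the Borel–Cantelli lemma, then let $B\to\infty$ and $x\downarrow\rho_H$. Almost surely,

$$\limsup_{T\to\infty}T^{-1}\log\log N^{\rm seq}(T)\le2\log\rho_H.$$

*Lower bound when $H(1)>1$.* Take $x>1$ and the sequences $(z_s)$, $(y_s)$ of Lemma 4. We show that many nodes follow the trajectory $(z_s)$.

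Fix $R\ge1$. Call a node a *seed* if all draws in its history have norm at most $R$. Every node keeps its first two draws, so the seeds contain a Galton–Watson tree with offspring law $\mathrm{Bin}(2,\mathbb P(\|\xi\|\le R))$. The number of seeds of stage $t$ therefore tends to infinity with a probability that approaches one as $R\to\infty$.

Condition on the first $t_0$ stages, and suppose stage $t_0$ has $Z_0\ge1$ seeds. Let $Z_k$ count their descendants at stage $t_0+k$ that satisfy $\|\xi_{t_0+s}-z_s\|\le1$ for $1\le s\le k$. Since $\|z_s\|\le1$ for $s\le0$, a node counted by $Z_{k-1}$ has conditional mean $m$ with

$$\|m-y_k\|\le C_1:=\|\mu\|+(R+1)\bar a.$$

Define

$$L_k:=\Big\lceil e^{(\|y_k\|-C_1)_+^2/2}\Big\rceil,\qquad p_k:=\mathbb P(\|\xi-z_k\|\le1),\qquad Q_k:=\prod_{s=1}^k\frac{L_sp_s}4.$$

Lemmas 1(iii) and 4 give

$$\log Q_k\ge\tfrac12\sum_{s=1}^k\big(\|y_s\|^2-\|z_s\|^2\big)-Cx^k\ge cx^{2k}-Cx^k.\tag{10}$$

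At a node counted by $Z_{k-1}$, Lemmas 2(i) and 1(i) give $\mathbb P(\tau<i)\le(i-1)\bar\Phi(\|m\|)\le1/2$ for $i\le L_k$. Consider how many of its first $\min\{\tau,L_k\}$ draws lie within distance $1$ of $z_k$. This number has mean at least $L_kp_k/2$ and second moment at most $L_kp_k+(L_kp_k)^2$. Given the earlier stages, these numbers are independent for different nodes.

If $Z_{k-1}\ge Z_0Q_{k-1}$, Chebyshev's inequality therefore bounds the conditional probability of $Z_k<Z_0Q_k$ by

$$\frac{16}{Z_0}\Big(\frac1{Q_k}+\frac1{Q_{k-1}}\Big).$$

By (10), these bounds sum to at most $C/Z_0$, with $C$ independent of $t_0$. So, with conditional probability at least $1-C/Z_0$, we have $N^{\rm seq}(t_0+k)\ge Q_k$ for all $k$. Letting $t_0\to\infty$ and then $R\to\infty$, we obtain almost surely

$$\liminf_{T\to\infty}T^{-1}\log\log N^{\rm seq}(T)\ge2\log x.$$

If the maximum defining $H$ is always attained at a real point, Lemma 4 allows any $x\in(1,\rho_H)$. This proves the following.

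**Proposition 4** *For the returns (2), the following statements hold almost surely.*

*(a) If $H(1)<1$, then $\log N^{\rm seq}(T)\asymp T$.*

*(b) If $H(1)>1$, then*

$$0<\liminf_{T\to\infty}\frac{\log\log N^{\rm seq}(T)}T\le\limsup_{T\to\infty}\frac{\log\log N^{\rm seq}(T)}T\le2\log\rho_H.$$

*Both limits equal $2\log\rho_H$ if, for every $x>1$, the maximum defining $H(x)$ is attained at a real $\zeta$.*

## 4 Further considerations

### 4.1 Explicit rates

Consider one asset whose conditional mean is an autoregression:

$$r_t=m_t+\langle g,\xi_t\rangle,\qquad m_{t+1}-\mu=\phi(m_t-\mu)+a\langle g',\xi_t\rangle,\qquad m_2=\mu.$$

Here $0<\phi<1$, $a>0$, and $g,g'$ are unit vectors. Then $a_j(v)=a\phi^{j-1}$ and $\kappa(x)=H(x)=\|A(1/x)\|=a/(x-\phi)$. Both thresholds lie at $a+\phi=1$, and above them $\rho=\rho_H=a+\phi$.

If $x\phi^2\le1$, the Cauchy–Schwarz inequality gives $\Gamma(x)\le a^2/(1-\phi^2)$. The feasible choice $z_j=\sqrt{1-\phi^2}\,\phi^{j-1}g'$ attains this value.

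If $x\phi^2\ge1$, the weights $w_j=(\phi\sqrt x)^{j-1}$ are nondecreasing. The Cauchy–Schwarz inequality and summation by parts give

$$\Big(\sum_j\phi^{j-1}\|z_j\|\Big)^2\le\sum_j\frac{\phi^{2(j-1)}}{w_j}\sum_jw_j\|z_j\|^2\le\frac{x-1}{(\sqrt x-\phi)^2}.$$

Equality holds for $z_j=\sqrt{(x-1)x^{-j}}\,g'$. Solving $\lambda=1+\Gamma(\lambda)$, we find

$$\lambda=\begin{cases}1+a^2/(1-\phi^2),&\text{if }\phi(a+\phi)\le1,\\(a+\phi)^2,&\text{if }\phi(a+\phi)\ge1.\end{cases}$$

The example of section 1 has $\mu=0$, $g=g'$ and $a=\phi$. For $\phi<1/2$, let $y$ solve $\phi\sqrt{1+y}+\phi^2/(1-\phi)=1$. Since $\phi\sqrt{1+y}\le1$, the sequence $b=(y,0,0,\dots)$ satisfies the optimality conditions of the concave problem defining $G(y)$. Hence $G(y)=1$ and

$$\gamma=\frac{\phi^2(1-\phi)^2}{(1-2\phi)(1-2\phi^2)}.$$

This exponent takes every positive value. So, under the sampling scheme of [12], no-arbitrage can force growth $T^{(\gamma+o(1))T}$ with any $\gamma>0$, even before the doubly exponential regime begins.

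### 4.2 Unpredictable returns

Suppose $\bar a=0$ and put $I:=-\log\Phi(\|\mu\|)$. By Lemma 2, the probability $\pi_N$ of arbitrage at a node with $N\ge n$ successors satisfies

$$e^{-IN}\le\pi_N\le CN^ne^{-IN}.$$

Fix $\eta\in(0,1)$. Under identical sampling, the tree is arbitrage-free with probability $\prod_t(1-\pi_{N_t})$. The sizes $N_t=\lceil(1+\eta)I^{-1}\log T\rceil$ thus suffice for large $T$. Conversely, $\sum_te^{-IN_t}\le C$ is necessary. So at most $CT^{1-\eta}$ stages can have $N_t<(1-\eta)I^{-1}\log T$.

Under independent sampling, the probability is $\prod_t(1-\pi_{N_t})^{K_{t-1}}$, so $IN_t\ge\log K_{t-1}-C$ is necessary. Starting from $K_{t-1}\ge2^{t-2}$, we obtain in turn

$$N_t\ge ct,\qquad\log K_{t-1}\ge(1-o(1))\,t\log t,\qquad N_t\ge(1-o(1))\,I^{-1}t\log t,$$

where $o(1)$ refers to $t\to\infty$. Conversely, take $N_t=\lceil(1+2\eta)I^{-1}t\log t\rceil+B$ with $B$ a large integer. Then $K_{t-1}\le N_t^t$ and $(t+n)\log N_t\le IN_t/(1+\eta)$ for all $t\ge2$. Hence $\sum_tK_{t-1}\pi_{N_t}\le C\sum_te^{-cN_t}$, which tends to zero as $B\to\infty$.

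Taking geometric means and letting $\eta\to0$, we get the following.

**Proposition 5** *If $A_j=0$ for all $j\ge1$, then for every $\alpha\in(0,1)$,*

$$N^{\rm id}(T,\alpha)^{1/T}\sim\frac{\log T}I,\qquad N^{\rm ind}(T,\alpha)^{1/T}\sim\frac{T\log T}{eI}.$$

### 4.3 Stochastic volatility

Outside model (2), the growth can be much faster. Let $\xi_t=(\xi_t',\xi_t'')$ be standard normal in $\mathbb R^2$, let $0\le\phi<1$, and consider

$$r_t=1+e^{-h_{t-1}}\xi_t',\qquad h_t=\phi h_{t-1}+\xi_t'',\qquad h_1=0.\tag{11}$$

At a node of stage $t$, the next return has mean $\vartheta:=e^{h_t}$ times its standard deviation. Since $\mathbb E\vartheta^2<\infty$, rescaling in (3) shows that Proposition 1 remains valid.

In each scheme, regard the sample at a node as an initial segment of an infinite sequence. We build one path, along which these sequences are independent. Follow first draws until $\vartheta$ exceeds a large constant $\vartheta_0$. This happens at an almost surely finite stage.

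From then on, examine the first $L=\lceil e^{\vartheta^2/4}\rceil$ draws at the current node. Call the step *good* if all of them give positive returns and one of them has $\xi''\ge\vartheta/2$. By Lemma 1(i), a step fails to be good with probability at most

$$L\bar\Phi(\vartheta)+\exp\big(-L\bar\Phi(\vartheta/2)\big)\le2e^{-\vartheta^2/4}.$$

After a good step, move to the first draw with $\xi''\ge\vartheta/2$. An arbitrage-free tree containing the current node must keep all $L$ draws, so it contains the new node. The new ratio $\vartheta'$ is at least $e^{\vartheta/2}$, and hence $\vartheta'/4\ge e^{\vartheta/4}$.

The sum of the failure probabilities tends to zero as $\vartheta_0\to\infty$. So we can choose $\vartheta_0$ and $t_0$ such that, with probability greater than $\max\{\alpha,1-\alpha\}$, the steps begin by stage $t_0$ and are all good.

Define $\mathrm{tw}(0)=1$ and $\mathrm{tw}(k+1)=e^{\mathrm{tw}(k)}$. On the event just described, every arbitrage-free tree has a node of stage $T-1$ with at least $\mathrm{tw}(T-1-t_0)$ successors. This event meets every event of probability at least $1-\alpha$, which proves the following.

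**Proposition 6** *For the returns (11) and every $\alpha\in(0,1)$, there is an integer $C$ such that, for all $T\ge C$, both $N^{\rm id}(T,\alpha)$ and $N^{\rm ind}(T,\alpha)$ are at least $\mathrm{tw}(T-C)$. The same bound holds for $N^{\rm seq}(T)$ with probability at least $1-\alpha$.*

## 5 Discussion

A designed tree can be arbitrage-free with only $n+1$ successors per node. For sampled trees, we have found the rate at which the required size grows with $T$ under both schemes with deterministic sample sizes, apart from one borderline case. It can exceed the lower and upper bounds of [12] by a whole level of exponentiation. In particular, those upper bounds do not extend to convex portfolio problems with unrestricted positions, even with complete recourse and stagewise independent Gaussian innovations.

The results have limits. They do not narrow the gap between the two bounds of [12] for compact feasible sets. They do not apply to methods that move or discard draws, such as moment matching. We have not determined the growth in the borderline cases $\kappa(1)=1$ and $H(1)=1$, nor the exact sequential rate when $H$ is attained only at non-real points.

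## 6 Appendix: some technical lemmas

**Lemma 1** *Let $\xi\sim N(0,I_k)$.*

*(i) For $x\ge0$, $\bar\Phi(x)\le\frac12e^{-x^2/2}$ and $\bar\Phi(x-1)\ge\frac15e^{-x^2/2}$.*

*(ii) If $F$ is $L$-Lipschitz and $y\ge0$, each of the events $\pm(F(\xi)-\mathbb EF(\xi))>Ly$ has probability at most $e^{-y^2/2}$. In particular, among $K$ possibly dependent copies of $\xi$, the largest norm exceeds $\sqrt k+\sqrt{2\log K+y^2}$ with probability at most $e^{-y^2/2}$.*

*(iii) $\mathbb P(\|\xi-z\|\le1)\ge c_ke^{-(\|z\|+1)^2/2}$, where $c_k>0$ depends only on $k$.*

*Proof* The first bound in (i) is standard. For the second, integrate the density over $[x-1,x]$, where it is at least $(2\pi)^{-1/2}e^{-(x^2+1)/2}$. Part (ii) is the Gaussian concentration inequality [3, Theorem 5.6], followed by a union bound. For (iii), bound the density from below on the ball. □

The next estimates are of a known kind; compare [9, 10, 15].

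**Lemma 2** *Consider a node with conditional mean $m$ and $N$ independent draws $\xi^i$. Put $u=\sqrt{2\log N}$.*

*(i) The probability of arbitrage is at least $\Phi(\|m\|)^N\ge2^{-N}$.*

*(ii) Except with probability $C\exp(-ce^u)$, the draws make the node arbitrage-free for all $m$ with $\|m\|\le u-5$ simultaneously.*

*(iii) If $N\ge n$, the probability of arbitrage is at most $2N^{n-1}\Phi(\|m\|)^{N-n+1}$.*

*Proof* (i) Take a unit vector $v$ with $\langle v,m\rangle=\|m\|$. Each return satisfies $\langle v,r\rangle>0$ with probability $\Phi(\|m\|)$.

(ii) We may assume $u\ge5$. Cover the sphere of radius $u-2$ in $\mathbb R^n$ by at most $(2u)^n$ unit balls centered on it. By Lemma 1(iii), each ball contains $A_0\xi^i$ with probability at least $ce^u/N$. So all the balls are hit, except with probability $(2u)^n\exp(-ce^u)$. In that case the support function of the points $A_0\xi^i$ is at least $u-4$ in every unit direction. Their convex hull then contains $-m$ in its interior.

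(iii) If there is arbitrage, the returns almost surely generate a pointed cone of full dimension. It has a facet spanned by $n-1$ of them. Given these $n-1$ vectors, each other return falls on a prescribed side of their span with probability at most $\Phi(\|m\|)$. Sum over the choices of vectors and side. □

**Lemma 3** *Let the returns (2) be predictable, let $3\le t\le T$, and suppose the tree is arbitrage-free with probability at least $1-\alpha$.*

*(i) Under independent sampling, if $\sum_{j=k}^{t-2}\|z_j\|^2\le V_{t-k}$ for $1\le k\le t-2$, then*

$$u_t\ge\Big\|\sum_{j=1}^{t-2}A_jz_j\Big\|-C\sqrt t.$$

*(ii) Under identical sampling, $u_t\ge\sum_{j=1}^{t-2}a_j(v)u_{t-j}-C$ for every unit vector $v$.*

*Proof* Fix a unit vector $v$ and write $A_j^\top v=a_je_j$, with $a_j=a_j(v)$ and $\|e_j\|=1$. Let $M$ be the maximum of $\langle v,m_t-\mu\rangle$ over the nodes of stage $t-1$. It is an $\bar a$-Lipschitz function of the draws.

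Choose $y>0$ with $2e^{-y^2/2}<1-\alpha$. By Lemma 1, each of the following fails with probability at most $e^{-y^2/2}$:

- $M\ge\mathbb EM-\bar ay$;
- all successors of the first maximizing node satisfy $\langle v,A_0\xi\rangle\ge-u_t-y$.

Hence both hold for some arbitrage-free realization. There, one of these successors has $\langle v,r_t\rangle<0$. Under either scheme we conclude that

$$u_t\ge\mathbb EM-C.\tag{12}$$

Under identical sampling, $M=\sum_ja_j\max_i\langle e_j,\xi^i_{t-j}\rangle$. By Lemma 1(i), the $j$th maximum is at least $u_{t-j}-1$ with probability at least $1-e^{-1/5}$. By concentration, its mean is at least $u_{t-j}-C$. With (12), this proves (ii).

For (i), choose $v$ so that $\|\sum_jA_jz_j\|\le\sum_ja_j\|z_j\|$. Let $Z$ count the nodes of stage $t-1$ with $\langle e_j,\xi_{t-j}\rangle\ge\|z_j\|-1$ for all $j$. Let $q_s$ be the expected number of stage-$s$ nodes that satisfy the conditions concerning stages $2,\dots,s$, with $q_1=1$. The hypothesis and Lemma 1(i) give

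$$q_s\ge K_s5^{1-s}e^{-V_s/2}=5^{1-s}.$$

Classifying pairs of nodes by the stage of their last common ancestor, we get

$$\mathbb EZ^2\le(\mathbb EZ)^2\sum_{s=1}^{t-1}\frac1{q_s}\le5^t(\mathbb EZ)^2.$$

So $Z>0$ with probability at least $5^{-t}$, and in that case $M\ge\sum_ja_j\|z_j\|-\bar a$. By concentration,

$$\mathbb EM\ge\sum_ja_j\|z_j\|-\bar a-\bar a\sqrt{2t\log5}.$$

Now apply (12). □

**Lemma 4** *Suppose $H(1)>1$. There are $x>1$ and vectors $z_s\in\mathbb R^d$, $s\in\mathbb Z$, with $\|z_s\|\le x^s$, such that the vectors $y_s:=\sum_{j\ge1}A_jz_{s-j}$ satisfy*

$$\sum_{s=1}^k\big(\|y_s\|^2-\|z_s\|^2\big)\ge cx^{2k}-C\qquad(k\ge1).$$

*Any $x>1$ with $\|A(1/x)\|>1$ or $\|A(-1/x)\|>1$ may be used.*

*Proof* If $\zeta=\pm1/x$ and $\|A(\zeta)w\|>1$ for a real unit vector $w$, take $z_s=\zeta^{-s}w$. Then $y_s=\zeta^{-s}A(\zeta)w$, and the claim follows.

In general, choose $|\zeta_0|=1$ and a unit vector $w\in\mathbb C^d$ with $\|A(\zeta_0)w\|>1$. By continuity we may assume $\zeta_0\ne\pm1$. Put $\zeta=\zeta_0/x$, $w'=A(\zeta)w$ and $z_s=\operatorname{Re}(\zeta^{-s}w)$, so that $y_s=\operatorname{Re}(\zeta^{-s}w')$. Every complex vector $p$ satisfies $2\|\operatorname{Re}p\|^2=\|p\|^2+\operatorname{Re}(p^\top p)$. Summing geometric series, we obtain

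$$\sum_{s=-\infty}^k\big(\|y_s\|^2-\|z_s\|^2\big)\ge\frac{x^{2k}}2\left(\frac{\|w'\|^2-1}{1-x^{-2}}-\frac{\|w'\|^2+1}{|1-\zeta^2|}\right).$$

As $x\downarrow1$, the first fraction tends to infinity and the second stays bounded. Fix $x$ for which their difference is positive. The terms with $s\le0$ have a finite sum, which completes the proof. □
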